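# Rational sum of squares decompositions of prescribed length and Hilbert's tenth problem over ℚ

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sum of squares; Exact certificates; Rational points; Quaternions; Decidability

## Abstract

If a rational polynomial has a positive definite Gram matrix, a numerical sum of squares decomposition can be rounded to an exact rational one. Rounding does not control the number of squares. In this paper we study the problem in which this number is prescribed. For every $k\ge 3$ and every projective variety $\mathcal V$ over $\mathbb Q$, we construct a polynomial in $\mathbb Q[x,y]$ that is a sum of $k$ squares of polynomials over a formally real field $K$ if and only if $\mathcal V$ has a $K$-point. Consequently, for each fixed $k\ge3$, recognizing sums of $k$ squares in $\mathbb Q[x,y]$ is equivalent to Hilbert's tenth problem over $\mathbb Q$. By the negative solution of that problem announced in 2026, it is undecidable. For $k=3$ and $k=4$ the equivalence persists when the polynomial comes with a positive definite rational Gram matrix and a decomposition into $k$ squares over $\mathbb Q(\sqrt2)$. For arbitrary $k\ge3$ the same is true of forms in $6k$ variables. For $k\le2$ the problem is decidable.

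## 1. Introduction

An identity $f=p_1^2+\dots+p_k^2$ with rational coefficients is a proof of nonnegativity that can be checked exactly. The smallest possible $k$ is called the *length* of $f$ over $\mathbb Q$. For constants the length is determined by the theorems of Fermat, Legendre and Lagrange. In one variable, Landau [10] showed that every nonnegative rational polynomial has length at most eight. Pourchet [16] lowered the bound to five and gave an effective $2$-adic criterion for four squares; see [8] for algorithms. In two variables there is no uniform bound, by a theorem of Choi, Dai, Lam and Reznick [2].

When the number of squares is left free, the multivariate problem is well understood algorithmically. Peyrl and Parrilo [15] showed that, under strict feasibility, rounding and projecting a numerical Gram matrix produces a rational decomposition. Gärtner, Magron and Vallentin [4] obtain a rational Gram matrix in polynomial time, given a positive lower bound on the smallest eigenvalue of some Gram matrix. Without strict feasibility, a real sum of squares may have no rational decomposition. The first examples are due to Scheiderer [19], and a strictly positive one to Laplagne [11]. Decompositions over totally real number fields do descend to $\mathbb Q$, at the cost of additional squares [5,19]. In all cases, the algorithm of Safey El Din and Zhi [18] decides whether a rational decomposition exists.

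These methods do not find short decompositions. A positive definite Gram matrix yields as many weighted squares as there are monomials, even if three squares would do. Over $\mathbb R$ the length can be computed by quantifier elimination. It is therefore natural to ask whether the length over $\mathbb Q$ can be computed as well, at least under the strict feasibility assumption of [15].

We show that this question contains all of Hilbert's tenth problem over $\mathbb Q$, denoted $\mathrm{H10}(\mathbb Q)$. This is the problem of deciding whether a polynomial with rational coefficients has a rational zero. The contributions of the paper are as follows.

- We determine over which formally real fields a rational polynomial can be a sum of $k$ squares. For every $k\ge3$, and already in two variables, the possible classes of fields are exactly those defined by the existence of a point on a projective variety over $\mathbb Q$ (Theorem 3).
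- We show that strict feasibility does not remove this behavior. Every such class arises from a form in $6k$ variables with a positive definite diagonal Gram matrix. For $k\in\{3,4\}$, the existence of a rational point can also be encoded by a strictly feasible polynomial in two variables (Theorem 7).
- We deduce that recognizing sums of $k\ge 3$ squares in $\mathbb Q[x,y]$ is equivalent to $\mathrm{H10}(\mathbb Q)$ (Theorem 8).

These theorems are unconditional. A negative solution of $\mathrm{H10}(\mathbb Q)$ was announced in 2026; see the preprints [22,23] and the references there. We use it only in Corollary 9, to conclude that the length over $\mathbb Q$ is not computable.

Section 2 collects the algebraic tools. The main construction is given in Section 3 and is made strictly feasible in Section 4. Section 5 draws the algorithmic consequences.

### 1.1. Notation

#### 1.1.1. Fields and polynomials

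A field is *formally real* if a sum of squares in it vanishes only when every term does. Throughout, $K$ is such a field, $i=\sqrt{-1}$, and a bar denotes conjugation in $K(i)$. A polynomial is a *sum of $k$ squares over $K$* if it equals $\sum_{l=1}^k p_l^2$ for polynomials $p_l$ with coefficients in $K$. Some $p_l$ may be zero.

Terms of highest or lowest degree cannot cancel in a sum of squares over $K$. So if a sum of squares is homogeneous of degree $2d$ in some group of variables, each $p_l$ is homogeneous of degree $d$ in that group. Similarly, a polynomial of even degree is a sum of $k$ squares if and only if its homogenization is. We use these facts without further mention.

#### 1.1.2. Vectors and quaternions

We write $\langle x,y\rangle=\sum x_ly_l$ and $|x|^2=\langle x,x\rangle$. No conjugation is involved, even over $K(i)$.

For a commutative $\mathbb Q$-algebra $A$, let $\mathbb H(A)=A\oplus A^3$ be the Hamilton quaternions over $A$. The scalar part, vector part and conjugate of $g$ are $\operatorname{Re}g$, $\operatorname{Im}g$ and $g^*$. Thus $gg^*=|g|^2$, and vectors multiply by $xy=-\langle x,y\rangle+x\times y$. We define $3\times3$ matrices by

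$$\rho(g)x=gxg^*,\qquad \operatorname{Ad}(g)=\rho(g)/|g|^2,\qquad [y]\,x=y\times x .$$

If $|g|^2$ is invertible, then $\operatorname{Ad}(g)\in SO_3(A)$ and $\operatorname{Ad}(g^*)=\operatorname{Ad}(g)^{-1}$.

## 2. Sums of squares and their length

### 2.1. Gram matrices

Let $f$ have degree $2d$. Let $\mathbf m$ be the vector of all monomials of degree at most $d$, or of degree exactly $d$ if $f$ is a form. A *Gram matrix* of $f$ is a positive semidefinite matrix $Q$ with $f=\mathbf m^{\mathrm T}Q\mathbf m$ [3]. We call $f$ *strictly feasible* if it has a positive definite Gram matrix. If $f$ is rational and strictly feasible, it has a positive definite rational Gram matrix [15].

Lengths one and two are decided by factorization. For instance, a nonzero rational polynomial $f$ is a sum of two squares over $\mathbb Q$ if and only if $f=c\,g\bar g$, where $g$ divides $f$ over $\mathbb Q(i)$ and $c$ is a sum of two rational squares. Up to constants there are only finitely many such divisors $g$.

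### 2.2. Three squares and rotations

We will build polynomials from norms of generic quaternions. Their three-square decompositions are described by the following proposition.

**Proposition 1.** *Let $F$ be formally real. Let $g_0,\dots,g_N$ be quaternions and $r$ a vector, all of whose coordinates are independent indeterminates over $F$. Put $\nu=\prod_j|g_j|^2$. If $p\in F[g,r]^3$ satisfies $|p|^2=\nu^2|r|^2$, then $p=\pm\nu\,Or$ with*

$$O=C_s\operatorname{Ad}(g_{j_s})^{\epsilon_s}\,C_{s-1}\cdots C_1\operatorname{Ad}(g_{j_1})^{\epsilon_1}\,C_0 .\tag{1}$$

*Here $s\ge0$, the indices $j_1,\dots,j_s$ are distinct, $\epsilon_l=\pm1$, and $C_l\in SO_3(F)$.*

The proof is in Appendix A. Related splitting results for quaternion polynomials appear in [20].

### 2.3. Forced base loci

It is classical that real zeros of a sum of squares are common zeros of its summands. We need a version that includes multiplicities and certain nonreal zeros.

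Call a sequence of nonconstant forms $\varphi_1,\dots,\varphi_c\in K[x]$ *$k$-admissible over $K$* if the following conditions hold:

(i) it is a regular sequence and generates a radical ideal $I$;

(ii) for each minimal prime $\mathfrak p$ of $I$, the equation $a_1^2+\dots+a_k^2=0$ has only the trivial solution in the fraction field of $K[x]/\mathfrak p$.

An ideal generated by a regular sequence is unmixed [12, §17]. So it is radical as soon as it agrees with $\mathfrak p$ after localizing at each minimal prime $\mathfrak p$.

**Lemma 2.** *Let $I$ be generated by a $k$-admissible sequence. If $p_1^2+\dots+p_k^2\in I^{2d}$, then every $p_l$ lies in $I^d$.*

**Proof.** Suppose that all $p_l$ lie in $I^e$, with $e<d$. Since the sequence is regular, $\bigoplus_e I^e/I^{e+1}$ is the polynomial ring $(K[x]/I)[T_1,\dots,T_c]$ [12, Theorem 16.2]. The classes $P_l$ of the $p_l$ in degree $e$ satisfy $\sum P_l^2=0$. Reduce modulo a minimal prime of $I$. If some $P_l$ remained nonzero, the coefficients of the largest monomial occurring in the $P_l$ would violate (ii). As $I$ is radical, every $P_l$ is zero. Hence $p_l\in I^{e+1}$, and the lemma follows by induction. □

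## 3. Encoding rational points by sums of squares

This section proves our main result.

**Theorem 3.** *Given $k\ge3$ and a closed subvariety $\mathcal V\subseteq\mathbb P^n$ defined over $\mathbb Q$, one can compute a nonzero nonnegative polynomial $f\in\mathbb Q[x,y]$ such that, for every formally real field $K$,*

$$f\text{ is a sum of }k\text{ squares over }K\iff \mathcal V(K)\ne\emptyset .$$

The variety is given by homogeneous equations and may be reducible. The converse of the theorem is elementary. For any rational $f$, the identity $\sum_l p_l^2=\lambda^2f$ defines a projective variety in $\lambda$ and the coefficients of the $p_l$. At a $K$-point of this variety we have $\lambda\neq0$. Thus Theorem 3 describes all the classes of formally real fields that can occur.

The proof has three steps. We turn $\mathcal V$ into a linear equation on orthogonal matrices, then encode that equation by a sum of three squares, and finally reduce the number of variables to two.

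### 3.1. From varieties to orthogonal matrices

Consider the parametrized conic

$$v(\tau)=\big(1-\tau^2,\ i(1+\tau^2),\ 2\tau\big)=v_0+\tau v_1+\tau^2v_2 .$$

We have $|v(\tau)|^2=0$ and $v_0=(1,i,0)$. The vectors $v_0,v_1,v_2$ form a basis of $\mathbb Q(i)^3$. For given $X_0,\dots,X_N\in\mathbb Q(i)[\tau]^3$, consider the equation

$$\sum_{j=1}^N\big\langle R_jX_j(\tau),v(\tau)\big\rangle=\big\langle X_0(\tau),v(\tau)\big\rangle\quad\text{in }K(i)[\tau] \tag{2}$$

in unknown $3\times3$ matrices $R_1,\dots,R_N$ over $K$.

**Proposition 4.** *From $\mathcal V$ one can compute $X_0,\dots,X_N$ such that the following hold for every formally real $K$.*

(a) *If $\mathcal V(K)\neq\emptyset$, then (2) has a solution with all $R_j\in SO_3(K)$.*

(b) *If (2) has a solution with all $R_j\in O_3(K)\cup\{0\}$, then $\mathcal V(K)\ne\emptyset$.*

The use of circle coordinates below follows the universality theorems for linkages; cf. [6].

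**Proof.** *Step 1: an equation on a torus.* We may assume $n\geq1$. Put $m=\binom{n+1}2$. Let $Z\subseteq(\mathbb P^1)^m$ consist of the tuples $\big((a_{jl}:b_{jl})\big)_{j<l}$ for which some geometric point $x$ of $\mathcal V$ satisfies

$$b_{jl}x_j=a_{jl}x_l\qquad\text{for all }j<l .$$

The set $Z$ is closed, and rational equations for it can be computed by elimination. A $K$-point of $\mathcal V$ gives a $K$-point of $Z$. Conversely, any two solutions $x$ of the displayed linear system are proportional. So for a $K$-point of $Z$, the corresponding point of $\mathcal V$ is defined over $K$.

Multiply the equations of $Z$ by all monomials that bring them to a common multidegree, and add the squares of the results. This gives one multihomogeneous rational polynomial $\Phi$ whose zeros in $\mathbb P^1(K)^m$ are the points of $Z(K)$.

Let $T=\{w\in K(i):w\bar w=1\}$. The map $(a:b)\mapsto(a+ib)/(a-ib)$ is a bijection $\mathbb P^1(K)\to T$ with inverse $w\mapsto(1+w:i(1-w))$. Substituting the inverse into $\Phi$ gives a polynomial $\Psi\in\mathbb Q(i)[w_1,\dots,w_m]$. Define $G$ by

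$$G(w_1^2,\dots,w_m^2)=\prod_{\epsilon\in\{\pm1\}^m}\Psi(\epsilon_1w_1,\dots,\epsilon_mw_m).$$

Since $-1\in T$, we have $\mathcal V(K)\ne\emptyset$ if and only if $G(w_1^2,\dots,w_m^2)=0$ for some $w\in T^m$.

*Step 2: linear equations on matrices.* For a matrix $R$ over $K$, put $y=R^{\mathrm T}v_0$ and

$$\alpha(R)=y_1+iy_2,\qquad\beta(R)=y_1-iy_2,\qquad\gamma(R)=iy_3 .$$

Each of these has the form $\langle Rx,v_0\rangle$ with $x\in\mathbb Q(i)^3$. The real and imaginary parts of $y$ are the first two rows of $R$. They are orthonormal if and only if

$$\alpha\beta=\gamma^2,\qquad \alpha\bar\alpha+\beta\bar\beta+2\gamma\bar\gamma=4 .$$

We draw three conclusions.

- The relation $\alpha\beta=\gamma^2$ holds on all of $O_3(K)\cup\{0\}$.
- If $R$ is in this set and $\gamma(R)=1$, then $\alpha\bar\alpha+(\alpha\bar\alpha)^{-1}=2$. Hence $\alpha(R)\in T$.
- Every triple in $T^3$ with $\alpha\beta=\gamma^2$ is attained by a matrix in $SO_3(K)$, since the third row can be taken to be the cross product of the first two.

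Introduce unknown matrices $R_1,\dots,R_m$ with the equations $\gamma(R_l)=1$, and put $w_l=\alpha(R_l)$. Suppose $c,e\in T$ are constants or quantities that have already been represented. A new unknown $R$ with the equations $\beta(R)=e$ and $\gamma(R)=c$ then represents $\alpha(R)=c^2/e$. Applying this first with $c=1$ and then with $c=w_l$ multiplies $e$ by $w_l^2$. Starting from $e=1$, we can therefore represent every monomial of $G(w_1^2,\dots,w_m^2)$. The vanishing of $G$ becomes one more linear equation.

We have obtained a finite system

$$\sum_j\langle R_jx_{lj},v_0\rangle=b_l,\qquad l=0,\dots,L,\tag{3}$$

with $x_{lj}\in\mathbb Q(i)^3$ and $b_l\in\mathbb Q(i)$, for which (a) and (b) hold.

*Step 3: one identity in $\tau$.* Define a matrix $D$ over $\mathbb Q(i)$ by

$$D^{\mathrm T}v_0=v_1,\qquad D^{\mathrm T}v_1=v_2,\qquad D^{\mathrm T}v_2=0 .$$

Then $\langle x,v(\tau)\rangle-\tau\langle Dx,v(\tau)\rangle=\langle x,v_0\rangle$ for every $x$. The signed permutation matrices of determinant one span all $3\times3$ matrices. Write $D=\sum_Ed_EE$ as a linear combination of them.

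Introduce further unknown matrices $R_{j,E}$ and replace (3) by the polynomial identities

$$\sum_j\Big(\langle R_jx_{lj},v(\tau)\rangle-\tau\sum_Ed_E\langle R_{j,E}\,x_{lj},v(\tau)\rangle\Big)=b_l .\tag{4}$$

Setting $\tau=0$ in (4) recovers (3). Conversely, a solution of (3) in $SO_3(K)$ extends to a solution of (4) by $R_{j,E}=ER_j$. So (a) and (b) hold for (4).

Each identity in (4) has degree at most three in $\tau$. Multiplying the $l$-th by $\tau^{4l}$ and adding gives a single equivalent identity. Since $\langle\tfrac12(1,-i,0),v(\tau)\rangle=1$, its right-hand side can be written as in (2). □

### 3.2. From orthogonal matrices to three squares

Let $t$ be a new variable and put $h=1+t^2$. We identify $K[t]/(h)$ with $K(i)$ by $t\mapsto i$. Writing $t$ for $i$, we regard each $X_j$ as an element of $\mathbb Q[t,\tau]^3$.

By Hensel lifting, choose $\iota\in\mathbb Q[t]$ with $\iota\equiv t\pmod h$ and $\iota^2\equiv-1\pmod{h^4}$. Put

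$$a=\big(1-\tau^2,\ \iota(1+\tau^2),\ 2\tau\big),\qquad a'=a+2h\,X_0\times a .$$

Then

$$a\equiv a'\equiv v(\tau)\pmod h,\qquad |a|^2\equiv0\pmod{h^4},\qquad |a'|^2\equiv0\pmod{h^2}.$$

Let $u_0,\dots,u_N$ be quaternions and $z$ a vector, all with new variables as coordinates. Define

$$r=h^{-2}a+h^2z,\qquad g_0=a'+h^2u_0,\qquad g_j=1+hX_j+h^2u_j\quad(1\le j\le N).$$

The congruences above show that $|r|^2$, $n_0=|g_0|^2/h^2$ and $n_j=|g_j|^2$ for $j\ge1$ are polynomials. Put

$$f_3=|r|^2\,(n_0n_1\cdots n_N)^2\ \in\ \mathbb Q[t,\tau,u,z].\tag{5}$$

The polynomial $f_3$ is visibly a sum of three squares of rational functions. The question is whether the pole of $r$ along $h=0$ can be removed by a rotation. The factor $n_0^2$ allows the rotation $\operatorname{Ad}(g_0)$, which removes the pole only if $a$ has first been made parallel to $a'$ modulo $h^2$. Each other factor $n_j^2$ allows one rotation, and this moves $a$ by an amount that is linear in an unknown orthogonal matrix. The dependence of $a$ on $\tau$ forces these matrices to be constant.

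Adjoining $h^{-2}a$ is modeled on Kneser's neighboring lattices [7]. In one variable, Cassels's theorem [1] would remove the denominator. That two variables support nontrivial quaternion modules and definite lattices was discovered by Ojanguren and Sridharan [13] and by Parimala [14].

**Proposition 5.** *Let $K$ be formally real.*

(a) *If (2) has a solution with all $R_j\in SO_3(K)$, then $f_3$ is a sum of three squares over $K$.*

(b) *If $f_3$ is a sum of three squares over $K$, then (2) has a solution with all $R_j\in O_3(K)\cup\{0\}$.*

**Proof.** For an irreducible $\pi\in K[t,\tau]$, let $\mathcal O_\pi$ be the localization of $K[t,\tau,u]$ at the prime ideal $(\pi)$. This is a discrete valuation ring, and it is stable under partial derivatives in the coordinates of the $u_j$. We say that its elements are *integral at $\pi$*. Congruences modulo powers of $h$ are taken in $\mathcal O_h$.

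Every $n_j$ is a unit in every $\mathcal O_\pi$. For $\pi\ne h$, this holds because the part of $n_j$ that is quadratic in $u_j$ is a power of $h$ times $|u_j|^2$. Modulo $h$ we have $n_j\equiv1$ for $j\ge1$, and $n_0$ has the nonzero linear part $2\langle v(\tau),u_0\rangle$.

Hence for $j\ge1$ the matrices $\operatorname{Ad}(g_j)^{\pm1}$ are integral at every $\pi$. Moreover,

$$n_j\equiv1,\qquad\operatorname{Ad}(g_j)^{\pm1}\equiv I\pm2h[X_j]\pmod{h^2}\qquad(j\ge1).\tag{6}$$

We also use the rule $C[y]C^{-1}=[Cy]$ for $C\in SO_3$.

Finally, let $S$ be a vector that is integral at $h$. Expanding the cross products gives

$$a'\times(I+2h[S])a\equiv2h\,a\times\big((S-X_0)\times a\big)\equiv-2h\,\langle S-X_0,a\rangle\,a\pmod{h^2}.\tag{7}$$

For $S=\sum_jR_jX_j$, the right-hand side vanishes modulo $h^2$ exactly when (2) holds.

*Proof of (a).* Put

$$M=\prod_{j=1}^NR_j\,\rho(g_j)\,R_j^{\mathrm T},\qquad b=Ma .$$

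The matrix $M$ has polynomial entries and satisfies $M^{\mathrm T}M=(n_1\cdots n_N)^2I$. In particular $|b|^2\equiv0\pmod{h^4}$. By (6), $M\equiv I+2h[S]\pmod{h^2}$ with $S=\sum_jR_jX_j$. So (7) gives $a'\times b\equiv0\pmod{h^2}$.

The vector $a'$ has a unit coordinate, and $g_0\equiv a'\pmod{h^2}$. Also $b\equiv a'\pmod h$. We may therefore write

$$b=\lambda g_0+h^2c,\qquad\lambda\in\mathcal O_h^\times,\quad c\in\mathbb H(\mathcal O_h).$$

Taking norms and dividing by $\lambda$ yields

$$\lambda|g_0|^2+2h^2\langle g_0,c\rangle\equiv0\pmod{h^4}.\tag{8}$$

Since $b^*=-b$, we have $bg_0^*=2\langle b,g_0\rangle+g_0b$. We also have $g_0^2=2(\operatorname{Re}g_0)g_0-|g_0|^2$. Together these give

$$\begin{aligned}g_0bg_0^*&=2\langle b,g_0\rangle g_0-|g_0|^2b+2(\operatorname{Re}g_0)\,g_0b\\&=\big(\lambda|g_0|^2+2h^2\langle g_0,c\rangle\big)g_0-h^2|g_0|^2c+2(\operatorname{Re}g_0)\,g_0b .\end{aligned}$$

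Both $\operatorname{Re}g_0$ and $|g_0|^2$ are divisible by $h^2$. Hence so are $g_0^2$ and $g_0b=\lambda g_0^2+h^2g_0c$. With (8), we conclude that $h^4$ divides $\rho(g_0)b$. Therefore

$$p=h^{-2}\rho(g_0)Mr=h^{-4}\rho(g_0)b+\rho(g_0)Mz$$

has polynomial entries, and $|p|^2=f_3$.

*Proof of (b).* Let $p\in K[t,\tau,u,z]^3$ satisfy $|p|^2=f_3$. Over $F=K(t,\tau)$, passing from $(u,z)$ to $(g,r)$ is an affine change of variables. Proposition 1, applied to $h^2p$, gives

$$p=\pm n_0\cdots n_N\,O\,(h^{-2}a+h^2z)$$

with $O$ as in (1). Consider separately the terms with and without $z$. Since the $n_j$ are units, we obtain:

$$O\text{ is integral at every }\pi\ne h,\qquad h^{-2}Oa\text{ is integral at }h.\tag{9}$$

Define the partial products of (1) by $V_0=C_0$ and $V_l=C_l\operatorname{Ad}(g_{j_l})^{\epsilon_l}V_{l-1}$. Thus $V_s=O$.

*Step 1: integrality of the partial products.* Fix $l<s$ and put $j=j_{l+1}$. Then $O=U\operatorname{Ad}(g)V_l$, where $g$ is $g_j$ or $g_j^*$, and where $U$ and $V_l$ are orthogonal matrices that do not depend on $u_j$.

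Fix $\pi$, and let $x\in F^3$ be such that $Ox$ is integral at $\pi$. For any $q\in\mathbb H(\mathcal O_\pi)$, some $\mathcal O_\pi$-linear combination $\partial$ of the four partial derivatives in $u_j$ satisfies $\partial g=h^2q$. Put

$$Y=\operatorname{Im}(g^{-1}\partial g)=\operatorname{Im}(h^2g^*q)/|g|^2 .$$

The vector $Y$ is integral at $\pi$, because $|g|^2$ is $n_j$ or $h^2n_0$. Differentiation gives

$$\partial(Ox)=2\,U\operatorname{Ad}(g)\,(Y\times V_lx),$$

and hence

$$|\partial(Ox)|^2=4\big(|Y|^2|x|^2-\langle Y,V_lx\rangle^2\big).$$

The left-hand side is integral, and so is $|x|^2=|Ox|^2$. An element whose square lies in $\mathcal O_\pi$ lies in $\mathcal O_\pi$ itself. Therefore

$$\langle Y,V_lx\rangle\in\mathcal O_\pi .\tag{10}$$

For $y\in K^3$, the choice $q=gy$ gives $Y=h^2y$. By (9), we may take for $x$ a coordinate vector when $\pi\neq h$, and $x=h^{-2}a$ when $\pi=h$. This proves that

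$$V_l\text{ is integral at every }\pi\ne h,\qquad V_la\text{ is integral at }h.\tag{11}$$

By (9), these statements also hold for $l=s$.

If $j=0$, take $\pi=h$, $x=h^{-2}a$ and $q=n_0y$. Then $Y=\operatorname{Im}(g^*y)\equiv\pm\,a'\times y\pmod{h^2}$. Now (10) and (11) give $\langle a'\times y,V_la\rangle\equiv0\pmod{h^2}$ for all $y\in K^3$. That is,

$$a'\times V_la\equiv0\pmod{h^2}\qquad\text{if }j_{l+1}=0.\tag{12}$$

*Step 2: the matrices $C_l$ are constant.* Let $\ell\le s$ be the largest index such that $j_1,\dots,j_\ell$ are all nonzero. We show by induction that $C_l\in SO_3(K)$ for $0\le l\le\ell$.

Write $V_l=C_lV'$. By (6) and the induction hypothesis, $V'$ is an orthogonal matrix that is integral at every $\pi$ and congruent modulo $h$ to some $C'\in SO_3(K)$. For $l=0$ we have $V'=I$.

By (11), $C_l=V_lV'^{\mathrm T}$ is integral at every $\pi\ne h$. Its entries lie in $K(t,\tau)$, so $C_l=h^{-e}P$ for a matrix $P$ over $K[t,\tau]$. Choose $e\ge0$ minimal. Each column of $P$ has squared length $h^{2e}$, so $P$ does not depend on $\tau$.

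Suppose $e\geq1$. Since $V_la=h^{-e}PV'a$ is integral at $h$, reduction modulo $h$ gives

$$P(i)\,C'\,v(\tau)=0\qquad\text{identically in }\tau .$$

The coefficients $v_0,v_1,v_2$ form a basis, so $P(i)=0$. This contradicts the minimality of $e$. Hence $e=0$. The columns of $C_l$ are then polynomial vectors of squared length one, so they are constant.

*Step 3: the linear equation.* The matrix $V_\ell$ is now known to be orthogonal and integral at $h$. Thus $V_\ell a\not\equiv0\pmod h$. By (9) this excludes $\ell=s$. So $j_{\ell+1}=0$, and (12) applies to $V_\ell$.

Put $C=C_\ell\cdots C_0$. Put $R_{j_l}=\epsilon_lC_\ell\cdots C_l\in O_3(K)$ for $1\le l\le\ell$, and $R_j=0$ for the remaining indices $j\geq1$. By (6),

$$V_\ell\equiv(I+2h[S])\,C\pmod{h^2},\qquad S=\sum_{j=1}^NR_jX_j .$$

Reducing (12) modulo $h$ gives $v(\tau)\times Cv(\tau)=0$. So $v(c)$ is an eigenvector of $C$ for every $c\in K$. Infinitely many of these vectors share an eigenvalue, and any three of them are linearly independent. Hence $C$ is scalar. As $C\in SO_3(K)$, we get $C=I$.

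Now (12) and (7) show that the $R_j$ solve (2). □

### 3.3. Reducing the number of variables

We remove one variable at a time by restricting to a hypersurface $Ax_{n+1}=B$. Such a hypersurface is rational, and Lemma 2 shows that its parametrization creates no new decompositions.

**Proposition 6.** *Let $f\in\mathbb Q[x_0,\dots,x_{n+1}]$ be a nonzero form of degree $2d>0$. Let $A,B\in\mathbb Q[x_0,\dots,x_n]$ be coprime forms of degrees $2d$ and $2d+1$, and put*

$$\tilde f=f(x_0A,\dots,x_nA,B).$$

*Then $\tilde f\ne0$. If $f$ is a sum of $k$ squares over $K$, so is $\tilde f$. The converse holds if $A,B$ is $k$-admissible over $K$.*

**Proof.** Suppose a form $P$ over $K$ satisfies $P(x_0A,\dots,x_nA,B)=0$. Then $P$ vanishes at $x_{n+1}=B/A$. By Gauss's lemma it is divisible by $Ax_{n+1}-B$, which has degree $2d+1$. So the substitution is injective on forms of degree $2d$, and in particular $\tilde f\neq0$. It clearly maps sums of $k$ squares to sums of $k$ squares.

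For the converse, let $\tilde f=\sum_{l=1}^kp_l^2$. The $p_l$ are forms of degree $d(2d+1)$. Since $\tilde f\in(A,B)^{2d}$, Lemma 2 gives

$$p_l=\sum_{j=0}^dc_{lj}\,A^{d-j}B^j,$$

where we may take $c_{lj}\in K[x_0,\dots,x_n]$ homogeneous of degree $d-j$. Put $q_l=\sum_jc_{lj}x_{n+1}^j$. This is a form of degree $d$, and $p_l=q_l(x_0A,\dots,x_nA,B)$. By injectivity, $f=\sum_lq_l^2$. □

For $n\ge2$, take

$$A=\prod_{l=1}^{2d}(x_2-lx_0),\qquad B=\prod_{j=1}^{2d+1}(x_1-4jx_0).\tag{13}$$

The minimal primes of $(A,B)$ are the ideals $(x_2-lx_0,\ x_1-4jx_0)$. Each contains exactly one factor of $A$ and one factor of $B$, so $(A,B)$ is radical. The residue fields are purely transcendental over $K$. Thus $A,B$ is $k$-admissible for every $k$ and every formally real $K$.

**Proof of Theorem 3.** By Propositions 4 and 5, $f_3$ is a sum of three squares over $K$ if and only if $\mathcal V(K)\ne\emptyset$. With new variables $\xi_4,\dots,\xi_k$, put

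$$f_k=f_3+\xi_4^2+\dots+\xi_k^2 .$$

If $f_3$ is a sum of three squares, then $f_k$ is a sum of $k$ squares. Conversely, suppose $f_k=|p|^2$ with $p$ a vector of $k$ polynomials. Then $p=p_0+\sum_l\xi_lc_l$, where $p_0$ and the $c_l$ do not involve $\xi$. Comparing coefficients shows that the $c_l$ are orthonormal, hence constant, and that they are orthogonal to $p_0$. By Witt's theorem, an element of $O_k(K)$ maps them to the last $k-3$ coordinate vectors. It maps $p_0$ to a three-square decomposition of $f_3$.

The polynomial $f_k$ is nonzero and nonnegative. Homogenize it, and apply Proposition 6 with the forms (13) until three variables remain. Setting $x_0=1$ gives the required $f$. □

**Example 1.** Let $\mathcal V\subset\mathbb P^1$ be given by $(x_1^2-2x_0^2)(x_1^2-17x_0^2)(x_1^2-34x_0^2)=0$. Every $p$-adic field contains one of $\mathbb Q(\sqrt2)$, $\mathbb Q(\sqrt{17})$ and $\mathbb Q(\sqrt{34})$. So for each $k\geq3$, the resulting $f\in\mathbb Q[x,y]$ is a sum of $k$ squares over $\mathbb R$ and over every $\mathbb Q_p$, but not over $\mathbb Q$.

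## 4. Strictly feasible problems

The polynomials constructed so far have many real zeros, so they lie outside the scope of the rounding method in [15]. We now remove these zeros by using base loci that are admissible but have no real points.

**Theorem 7.** *Let $\mathcal V$ be a projective variety over $\mathbb Q$.*

(a) *For every $k\ge3$, one can compute a rational form in $6k$ variables and a positive definite diagonal rational Gram matrix for it, with the following property. For every formally real $K$, the form is a sum of $k$ squares over $K$ if and only if $\mathcal V(K)\ne\emptyset$.*

(b) *For $k\in\{3,4\}$, one can compute $f\in\mathbb Q[x,y]$ and a positive definite rational Gram matrix for it, with the following properties. The polynomial $f$ is a sum of $k$ squares over $\mathbb Q$ if and only if $\mathcal V(\mathbb Q)\neq\emptyset$. It is a sum of $k$ squares over every formally real $K$ with $\mathcal V(K)\ne\emptyset$.*

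**Proof.** (a) Let $f(x_0,x_1,x_2)$ be the homogenization of the polynomial of Theorem 3, and let $2d$ be its degree. Choose $\eta\in\mathbb Q^3$ with $f(\eta)>0$, and a rational basis $\eta_0,\eta_1,\eta_2$ with each $\eta_l$ close to $\eta$. Then $f(x_0\eta_0+x_1\eta_1+x_2\eta_2)$ is close to $f(\eta)(x_0+x_1+x_2)^{2d}$. After this change of coordinates, we may assume that every monomial of degree $2d$ has a positive coefficient in $f$.

Let $y_0,y_1,y_2$ be vectors of $2k$ new variables each. Put $\varphi_l=|y_l|^2$ and

$$\hat f=f(\varphi_0,\varphi_1,\varphi_2).$$

The form $\hat f$ is a linear combination, with positive coefficients, of the squares of all monomials of degree $2d$ in $y$. This gives the diagonal Gram matrix. A decomposition of $f$ into $k$ squares gives one of $\hat f$.

For the converse, we check that $\varphi_0,\varphi_1,\varphi_2$ is $k$-admissible over $K$. These are absolutely irreducible forms in disjoint variables. So they form a regular sequence and generate a prime ideal. Its residue field is obtained from $K$ in three steps, each of which passes to the function field of a quadric cone in $2k$ variables.

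Choose $e$ with $k\le2^e<2k$. The sum of $2^e$ squares is a Pfister form, and it is anisotropic over $K$. An anisotropic Pfister form stays anisotropic over the function field of any nondegenerate quadratic form of larger dimension. Indeed, an isotropic Pfister form is hyperbolic, and an anisotropic form can become hyperbolic over the function field of $\varphi$ only if its dimension is at least that of $\varphi$ [9, Chapter X, §§1 and 4]. Applying this three times proves admissibility.

Now let $\hat f=\sum_{l=1}^kp_l^2$. By Lemma 2, each $p_l$ lies in $(\varphi_0,\varphi_1,\varphi_2)^d$. Since $p_l$ is a form of degree $2d$, it equals $q_l(\varphi_0,\varphi_1,\varphi_2)$ for a form $q_l$ of degree $d$ over $K$. The $\varphi_l$ are algebraically independent, so $f=\sum_lq_l^2$.

(b) Start from the positive definite form of part (a). We apply Proposition 6 repeatedly, with a different choice of $A$. At a stage where the current form has degree $2d$ and variables $x_0,\dots,x_{n+1}$, with $n\geq2$, keep $B$ as in (13) and take

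$$A=\prod_{l=1}^d\mu_l,\qquad \mu_l=x_2^2+7\big((8l+1)x_0^2+x_1^2+x_3^2+\dots+x_n^2\big).$$

The form $A$ is positive definite. Hence $\tilde f$ is positive definite whenever $f$ is.

We claim that $A,B$ is $4$-admissible over $\mathbb Q$. The minimal primes of $(A,B)$ are the ideals $(\mu_l,\ x_1-4jx_0)$. None of them contains $x_0$, so each contains exactly one factor of $A$ and one factor of $B$. Thus $(A,B)$ is radical. Modulo $x_1-4jx_0$, the form $\mu_l$ becomes

$$x_2^2+7(8l+1+16j^2)\,x_0^2+7(x_3^2+\dots+x_n^2).$$

The integer $-7(8l+1+16j^2)$ is congruent to $1$ modulo $8$, so it is a square in $\mathbb Q_2$. The displayed nondegenerate quadratic form is therefore isotropic over $\mathbb Q_2$. It follows that the residue field embeds in a purely transcendental extension of $\mathbb Q_2$. The sum of four squares is anisotropic over $\mathbb Q_2$, hence over such an extension. This proves the claim.

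We arrive at a positive definite ternary form $f_*$, of degree $2d$ say, that has both of the stated properties concerning sums of $k$ squares. It remains to make it strictly feasible.

Let $\mu=x_2^2+7(x_0^2+x_1^2)$. By the argument just given, the one-term sequence $\mu$ is $4$-admissible over $\mathbb Q$. If $\mu^{2e}f_*$ is a sum of $k$ squares over $\mathbb Q$, Lemma 2 shows that $\mu^e$ divides each summand. So $\mu^{2e}f_*$ has both properties for every $e\geq0$.

Choose $\varepsilon>0$ such that $f_*-\varepsilon\mu^d$ is positive definite. Reznick's theorem [17] states that a positive definite form becomes a sum of squares after multiplication by any sufficiently high power of $\sum_l x_l^2$. After a real linear change of coordinates, it shows that $\mu^{2e}(f_*-\varepsilon\mu^d)$ is a real sum of squares for large $e$. The form $\varepsilon\mu^{2e+d}$ has a positive definite diagonal Gram matrix. Hence $\mu^{2e}f_*$ is strictly feasible and has a positive definite rational Gram matrix. Such an $e$ and such a matrix can be found by exhaustive search. Setting $x_0=1$ completes the proof. □

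## 5. Consequences for computation

We call two decision problems *equivalent* if each has a computable many-one reduction to the other. No bound on the running time of the reductions is claimed.

**Theorem 8.** *Each of the following problems is equivalent to $\mathrm{H10}(\mathbb Q)$. In each case the task is to decide whether $f$ is a sum of $k$ squares over $\mathbb Q$.*

(i) *The integer $k\ge3$ is fixed. The input is $f\in\mathbb Q[x,y]$, together with a decomposition of $f$ into $k$ squares over $\mathbb Q(\sqrt2)$.*

(ii) *The integer $k\in\{3,4\}$ is fixed. The input is as in (i), together with a positive definite rational Gram matrix of $f$.*

(iii) *The integer $k\ge3$ is fixed. The input is a rational form $f$ in $6k$ variables, a decomposition of $f$ into $k$ squares over $\mathbb Q(\sqrt2)$, and a positive definite diagonal rational Gram matrix of $f$.*

**Proof.** The degrees of the summands are at most $\frac12\deg f$. So $f=\sum_{l=1}^kp_l^2$ is a finite system of equations in their coefficients, and each problem reduces to $\mathrm{H10}(\mathbb Q)$.

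For the other direction we use a version of R. M. Robinson's passage from affine to projective equations; cf. [21]. Let $P\in\mathbb Q[x_1,\dots,x_m]$ be nonconstant, with homogenization $P^h(X_0,\dots,X_m)$. Define a projective variety $\mathcal V$ by

$$P^h(X)=0,\qquad X_0U=U^2-2V^2,\qquad \sum_{j=0}^mX_j^2+\sum_{l=1}^4Y_l^2=U^2 .$$

At a rational point of $\mathcal V$ we have $U\ne0$, since otherwise all coordinates would vanish. Then $X_0\ne0$, because $2$ is not a rational square. So $P$ has a rational zero.

Conversely, let $x$ be a rational zero of $P$. Take $U=1$, a rational $V$ close to $1/\sqrt2$, and put $X_0=1-2V^2$ and $X_j=x_jX_0$. If $V$ is close enough to $1/\sqrt2$, then $\sum_jX_j^2<1$. Lagrange's theorem supplies rational $Y_l$, and we obtain a point of $\mathcal V(\mathbb Q)$.

Whatever $P$ is, $\mathcal V$ has a point over $\mathbb Q(\sqrt2)$. It is given by $U=Y_1=\sqrt2$ and $V=1$, with all other coordinates zero.

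Now apply Theorem 3, Theorem 7(b) or Theorem 7(a) to $\mathcal V$. The resulting $f$ is a sum of $k$ squares over $\mathbb Q$ if and only if $P$ has a rational zero. It always has a decomposition into $k$ squares over $\mathbb Q(\sqrt2)$, and one can be found by exhaustive search. □

All the instances in Theorem 8 are rational sums of squares. Indeed, $f=\sum_l(p_l+\sqrt2\,q_l)^2$ with rational $p_l,q_l$ implies $f=\sum_lp_l^2+2\sum_lq_l^2$. For $k=3$ this gives an explicit sum of seven rational squares, since $2q_1^2+2q_2^2=(q_1+q_2)^2+(q_1-q_2)^2$.

**Corollary 9.** *Assume that $\mathrm{H10}(\mathbb Q)$ is undecidable, as announced in 2026 (see [22,23]). Then the problems of Theorem 8 are undecidable. In particular:*

(a) *No algorithm computes the length over $\mathbb Q$ of a strictly feasible polynomial in $\mathbb Q[x,y]$.*

(b) *For strictly feasible $f\in\mathbb Q[x,y]$ that are sums of three squares over $\mathbb Q$, the bit size of the smallest such decomposition is not bounded by any computable function of the bit size of $f$.*

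**Proof.** An algorithm as in (a) would decide problem (ii) of Theorem 8 for $k=3$. A computable bound as in (b) would decide the same problem by a finite search. □

## 6. Conclusion and outlook

We have shown that decompositions of a rational polynomial into a prescribed number $k\ge3$ of squares can encode the rational points of any projective variety. Two variables suffice. For three or four squares, the problem over $\mathbb Q$ keeps its full difficulty on strictly feasible bivariate inputs. Rounding always produces some exact certificate for these inputs, but deciding whether one with $k$ squares exists is equivalent to $\mathrm{H10}(\mathbb Q)$.

Granting the undecidability of $\mathrm{H10}(\mathbb Q)$, the status of recognizing sums of $k$ squares over $\mathbb Q$ is as follows.

| | $k\le2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| one variable | decidable | not settled here | decidable [16] |
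| two or more variables | decidable | undecidable | undecidable |

Three questions remain. We do not know an algorithm for three squares in one variable. Our proof of Theorem 7(b) uses the anisotropy of four squares over $\mathbb Q_2$, so it does not cover strictly feasible bivariate polynomials for $k\ge5$. Finally, our results concern polynomial decompositions only, and they leave open the corresponding problem for sums of squares of rational functions.

## Appendix A. Proof of Proposition 1

**Proof.** We use three standard facts about quaternions over a formally real field $E$; see [9, Chapter III].

(Q1) Every element of $SO_3(E)$ has the form $\operatorname{Ad}(q)$ with $q\in\mathbb H(E)^\times$.

(Q2) Every linear map $L:\mathbb H(E)\to\mathbb H(E)$ that multiplies $|\cdot|^2$ by a nonzero constant has the form $x\mapsto AxB$ or $x\mapsto Ax^*B$. This follows by applying (Q1), up to sign, to the restriction of $L(1)^{-1}L$ to vectors.

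(Q3) The entries of the matrix of $x\mapsto AxB$ span the same $\mathbb Q$-vector space as the products $A_lB_m$ of the coordinates of $A$ and $B$. This expresses the isomorphism $\mathbb H(\mathbb Q)\otimes\mathbb H(\mathbb Q)^{\mathrm{op}}\cong M_4(\mathbb Q)$.

The vector $p$ is homogeneous and linear in $r$. So $p=Mr$ for a matrix $M$ over $F[g]$ with $M^{\mathrm T}M=\nu^2I$. By (Q1), $M=\pm\nu\operatorname{Ad}(q)$ for some $q\in\mathbb H(F[g])$ whose coordinates have no common factor.

Thus $|q|^2$ divides $\nu$ times each entry of $\rho(q)$, and it trivially divides $\nu|q|^2$. The matrix of $x\mapsto qxq^*$ is block diagonal, with blocks $|q|^2$ and $\rho(q)$. By (Q3), $|q|^2$ divides every $\nu q_lq_m$. The products $q_lq_m$ have no common factor, so $|q|^2$ divides $\nu$. The $|g_j|^2$ are distinct irreducible polynomials. Hence

$$|q|^2=c\prod_{j\in J}|g_j|^2\qquad\text{for some }c\in F^\times\text{ and }J\subseteq\{0,\dots,N\}.\tag{14}$$

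We claim that any $q\in\mathbb H(F[g])$ satisfying (14) is a product, in some order, of elements of $\mathbb H(F)^\times$ and of one factor $g_j$ or $g_j^*$ for each $j\in J$. Applying $\operatorname{Ad}$ to this product gives (1).

We argue by induction on $|J|$. If $J$ is empty, then $q$ is constant. Otherwise fix $j\in J$, and let $\mathcal R$ be the polynomial ring over $F$ in the coordinates of the other quaternions. The quaternion $q$ is homogeneous and linear in $g_j$. By (Q2) over the fraction field of $\mathcal R$,

$$q=\lambda\,A\,g_j\,B\qquad\text{or}\qquad q=\lambda\,A\,g_j^*\,B .$$

Here $\lambda$ lies in the fraction field, and each of $A,B\in\mathbb H(\mathcal R)$ can be chosen with coordinates having no common factor.

By (Q3), every $\lambda A_lB_m$ lies in $\mathcal R$. The products $A_lB_m$ have no common factor, so $\lambda\in\mathcal R$. Taking norms gives

$$\lambda^2|A|^2|B|^2=c\prod_{j'\in J\setminus\{j\}}|g_{j'}|^2 .$$

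The right-hand side is squarefree. So $\lambda\in F^\times$, and $A$ and $B$ satisfy (14) for two complementary subsets of $J\setminus\{j\}$. The induction hypothesis applies to both, which proves the claim. □
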